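# Optimal Lower-Tail Concentration for Multiple Compressive Measurements with a Shared Rademacher Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K$ signals are measured through one random binary mask, the centered sensing operator is block diagonal with a repeated $m\times n$ Rademacher block. Recovery guarantees for such systems depend on how unlikely this operator is to shrink a fixed signal. For a Rademacher vector $\mathbf z$ and a positive semidefinite matrix $\mathbf L$ with eigenvalues $t_i$, we prove
$$\mathbb E\,e^{-\mathbf z^\top\mathbf L\mathbf z/2}\le\prod_i\max\Big\{\frac1{\sqrt{1+t_i}},\ \frac{1+e^{-t_i}}2\Big\}.$$
When the dimension is unrestricted, this is optimal for every nonzero spectrum. It follows that a signal matrix of stable rank $r$ retains at most a fraction $\theta<1$ of its energy with probability at most $e^{-mrJ(\theta)}$, for an explicit function $J$ that cannot be increased at any point. The function is the Gaussian rate for $\theta\ge0.302\ldots$, a Bernoulli rate for $\theta\le0.180\ldots$, and linear in between. These bounds survive any perturbation of the sensing matrix that is independent of the mask. We apply them to embeddings, to calibration ambiguities, and to penalized likelihood estimation from Poisson counts with bounded rates and finitely many candidates.

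**Key words.** Compressive sensing, Poisson compressive sensing, block-diagonal matrices, concentration-of-measure, small-ball probability, system calibration.

**AMS subject classifications.** 60E15, 60F10, 94A12, 94A17.

## 1. Introduction and Related Work.

A coded aperture is manufactured once and then used many times. If $K$ signals pass through it, the joint sensing matrix consists of $K$ copies of one block, so the amount of randomness in the design does not grow with $K$. In a photon-counting device the block must also be nonnegative, and a standard choice is a Rademacher matrix plus a constant offset [14].

Wang et al. [21] used this design to study joint signal recovery and system calibration from Poisson measurements. Their embedding theorems and risk bounds rest on a concentration inequality for the repeated Rademacher block. Its lower tail is the part that keeps different signals from producing nearly equal rates. Here we determine how strong such an inequality can be.

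The order of the exponent is known. Park et al. [13] expressed it through the singular values of the signal matrix when the block is Gaussian, and restricted isometry results followed in [6, 9]. For Rademacher blocks, the Hanson–Wright inequality and related small-ball estimates [10, 15] give an exponent proportional to the stable rank, with an unspecified constant. Explicit constants were obtained by Achlioptas [1] for one signal and by Cortinovis and Kressner [5] for general quadratic forms. For the upper tail, the moment generating function is dominated by its Gaussian counterpart [1, 8]. That comparison fails for the lower tail, because a sum of signs can vanish with positive probability. Small-ball bounds for linear images of product measures appear in [11, 16], with sharp constants for bounded densities, but they do not give the exponent for signs. To our knowledge, the optimal lower-tail exponent has not been determined before.

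**1.1. A Motivating Example.** Theorem 3.1 of [21] bounds the probability of a relative distortion $\epsilon$ of the stacked signal $\mathbf f$ by $e\cdot\exp(-c_1\epsilon^2\|\mathbf f\|_2^4/(mn^2))$. For signals of fixed size, this exponent is quadratic in $K$.

Let all $K$ signals equal $\mathbf e_1+\mathbf e_2$. With probability $2^{-m}$ the first two columns of the Rademacher block are opposite, and every signal is mapped to zero. Since $\|\mathbf f\|_2^4=4K^2$, the stated bound cannot hold with $c_1$ independent of $K$. We use no result of [21] in our proofs.

The example shows that further measurements help only if they bring new directions. It also shows that directions supported on two pixels are unusually easy to annihilate. We prove that a worst case can always be built from such directions and from directions spread over many pixels.

**1.2. Contributions.** We establish the following.

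a) The largest possible Laplace transform of a nonnegative Rademacher quadratic form is found for every nonzero spectrum, with the dimension unrestricted.

b) A lower-tail inequality is derived for the repeated Rademacher block. Matching examples show that its exponent per unit of stable rank is optimal at every distortion.

c) Optimal constants follow for one-sided embeddings, and for the probability that a small miscalibration makes two given signal sequences indistinguishable.

d) A performance bound is proved for a collaborative maximum-likelihood estimator (CMLE), assuming bounded rates and a finite candidate set independent of the mask. Its worst-case pairwise error exponent cannot be improved by any estimator.

Section 2 describes the model, and Section 3 states the results. Section 4 gives consequences for the discrete cube and identifies the earlier ideas used in the proof. Section 5 concludes, and the longer proofs are in the appendices.

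**1.3. Notation.** Matrices and vectors are bold, $\mathbf e_j$ is the $j$-th coordinate vector, and logarithms are natural. The vector $\mathbf z$ is uniform on $\{-1,1\}^n$, while $g$ and $\mathbf g$ are standard Gaussian. We write $H$ for Shannon entropy and $h(x)=-x\log x-(1-x)\log(1-x)$. For a symmetric matrix $\mathbf L$, $\operatorname{tr}\kappa(\mathbf L)$ is the sum of a function $\kappa$ over its eigenvalues. All projections are orthogonal.

## 2. Model and Problem Statement.

As in [21], the counts are conditionally independent, with
$$\mathbf y_k\sim\mathrm{Pois}\big((\mathbf\Phi_0+\mathbf\Phi_E)\mathbf f_k+\mathbf u\big),\qquad k=1,\dots,K. \tag{2.1}$$
Here $\mathbf\Phi_E$ is an unknown perturbation and $\mathbf u$ is the dark current. The *mask* $\mathbf Z\in\{-1,1\}^{m\times n}$ has independent uniform entries, and
$$\mathbf\Psi=\mathbf Z/\sqrt m,\qquad \mathbf\Phi_0=\mathbf\Psi+\mathbf 1_{m\times n}/\sqrt m .$$
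Put $\tilde{\mathbf A}_0=\mathbf I_K\otimes\mathbf\Psi$ and $\mathbf A=\mathbf I_K\otimes(\mathbf\Phi_0+\mathbf\Phi_E)$. A signal sequence is *admissible* if its members are nonnegative and have a common $\ell_1$ norm, called its intensity. Concentration is applied to differences of signals, so we allow general real vectors below.

For $\mathbf f=[\mathbf f_1^\top,\dots,\mathbf f_K^\top]^\top\ne\mathbf 0$, let $\mathbf F=[\mathbf f_1,\dots,\mathbf f_K]$. The *spectrum* $\boldsymbol\lambda(\mathbf f)$ consists of the eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of $\mathbf F^\top\mathbf F$. The *stable rank* is
$$r(\mathbf f)=\frac{\lambda_1+\dots+\lambda_K}{\lambda_1}\le\min(K,n).$$
We seek the best bound, in terms of these quantities, on
$$\mathbb P\big(\|\tilde{\mathbf A}_0\mathbf f-\mathbf w\|_2^2\le\theta\|\mathbf f\|_2^2\big),\qquad 0\le\theta<1, \tag{2.2}$$
where $\mathbf w$ is any fixed vector. This vector absorbs the offset in $\mathbf\Phi_0$ and any perturbation $\mathbf\Phi_E$ that does not depend on the mask. A bound on (2.2) therefore applies to $\mathbf A\mathbf f$ as well.

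## 3. Optimal Concentration and Collaborative Reconstruction.

**3.1. Construction of the Extremal Signals.** For even $\ell$, a *balanced vector of width $\ell$* has $\ell/2$ entries equal to $\ell^{-1/2}$, another $\ell/2$ equal to $-\ell^{-1/2}$, and zeros elsewhere. Let $\mathbf v$ be such a vector. If $\ell=2$, then $(\mathbf v^\top\mathbf z)^2$ is uniform on $\{0,2\}$. As $\ell\to\infty$, $\mathbf v^\top\mathbf z$ converges in law to $g$. The corresponding values of $-\log\mathbb E\,e^{-t(\mathbf v^\top\mathbf z)^2/2}$ are
$$\kappa_B(t)=\log\frac2{1+e^{-t}},\qquad \kappa_G(t)=\frac12\log(1+t).$$
Define $\kappa=\min(\kappa_B,\kappa_G)$ on $[0,\infty)$. It is increasing and concave, with $\kappa(0)=0$.

The derivative of $\kappa_B-\kappa_G$ has the sign of $1+2t-e^t$. Hence the two functions cross at exactly one positive point $t_*$, with $\kappa=\kappa_G$ below it and $\kappa=\kappa_B$ above it. This point solves $(1+t)(1+e^{-t})^2=4$, and substitution gives $2.31<t_*<2.32$. Set
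$$\theta_B=2\kappa_B'(t_*)=\frac2{1+e^{t_*}}=0.180\ldots,\qquad \theta_G=2\kappa_G'(t_*)=\frac1{1+t_*}=0.302\ldots$$
Our rate function is $J(\theta)=\sup_{t\ge0}\{\kappa(t)-t\theta/2\}$. It vanishes for $\theta\ge1$, and differentiation gives
$$J(\theta)=\begin{cases}\log2-h(\theta/2),&0\le\theta\le\theta_B,\\[2pt] \kappa(t_*)-t_*\theta/2,&\theta_B\le\theta\le\theta_G,\\[2pt] \tfrac12(\theta-1-\log\theta),&\theta_G\le\theta\le1.\end{cases} \tag{3.1}$$
For a general spectrum we use
$$J_{\boldsymbol\lambda}(\theta)=\sup_{t\ge0}\sum_{k=1}^K\Big\{\kappa(t\lambda_k)-\frac{t\lambda_k\theta}2\Big\}. \tag{3.2}$$

All our examples have the form $\mathbf f_k=\sqrt{\lambda_k}\,\mathbf v_k$, where the $\mathbf v_k$ are balanced and have disjoint supports. They satisfy $\mathbf\Phi_0\mathbf f_k=\mathbf\Psi\mathbf f_k$. Each is also the difference of two admissible sequences of equal intensity: take positive and negative parts, and add to both a nonnegative vector that equalizes the norms across $k$.

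**3.2. Concentration-of-measure Inequalities.** The main result says that no choice of eigenvectors is worse than these examples.

**Theorem 3.1.** *Let $\mathbf L\in\mathbb R^{n\times n}$ be positive semidefinite with nonzero eigenvalues $t_1,\dots,t_r$, and let $\mathbf b\in\mathbb R^n$. Then*
$$\mathbb E\exp\Big(-\frac12(\mathbf z-\mathbf b)^\top\mathbf L(\mathbf z-\mathbf b)\Big)\le e^{-\operatorname{tr}\kappa(\mathbf L)}=\prod_{i=1}^r\max\Big\{\frac1{\sqrt{1+t_i}},\frac{1+e^{-t_i}}2\Big\}. \tag{3.3}$$
*For any $t_1,\dots,t_r>0$, the right side is the supremum of the left side over all $n$ and all such $\mathbf L$, already for $\mathbf b=\mathbf 0$.*

*Proof.* See Appendix A. ■

**Theorem 3.2.** *Fix $\mathbf f\ne\mathbf 0$ with spectrum $\boldsymbol\lambda$, and fix $\mathbf w\in\mathbb R^{Km}$. For $t\ge0$,*
$$\mathbb E\exp\Big(-\frac{mt}2\|\tilde{\mathbf A}_0\mathbf f-\mathbf w\|_2^2\Big)\le\exp\Big(-m\sum_k\kappa(t\lambda_k)\Big). \tag{3.4}$$
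*Consequently, for $0\le\theta<1$,*
$$\mathbb P\big(\|\tilde{\mathbf A}_0\mathbf f-\mathbf w\|_2^2\le\theta\|\mathbf f\|_2^2\big)\le e^{-mJ_{\boldsymbol\lambda}(\theta)}\le e^{-m\,r(\mathbf f)J(\theta)}. \tag{3.5}$$

*Proof.* See Appendix B. ■

For the converse, let $p_m(\boldsymbol\lambda,\theta)$ be the supremum of (2.2), with $\mathbf w=\mathbf 0$, over all $n$ and all signals with spectrum $\boldsymbol\lambda$.

**Theorem 3.3.** *Let $\boldsymbol\lambda\ne\mathbf 0$, $0<\theta<1$ and $\gamma=t_*(\theta_G-\theta_B)/2<0.15$. As $m\to\infty$,*
$$p_m(\boldsymbol\lambda,\theta)\ge\exp\big(-m[J_{\boldsymbol\lambda}(\theta)+\gamma]-O(\sqrt m)\big). \tag{3.6}$$
*The term $\gamma$ can be omitted if the maximizer $t$ in (3.2) satisfies $t\lambda_k\ne t_*$ for all $k$. Moreover, there is no $\theta\in[0,1)$ at which $J(\theta)$ in the last bound of (3.5) can be replaced by a larger number, even at the cost of a constant prefactor.*

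*Proof.* See Appendix C. ■

Thus the worst-case exponent per unit of stable rank equals that of a Gaussian block precisely when $\theta\ge\theta_G$. Table 1 compares (3.5) with earlier explicit bounds. With $\epsilon=1-\theta$, the exponent in [1] is $\epsilon^2/4-\epsilon^3/6$, for $K=1$. The bound in [5] gives $\epsilon^2/(8+8\epsilon)$ when expressed through the stable rank. It also uses the diagonal of the quadratic form, so it can be better for particular signals.

Table 1: Lower-tail exponents per row and per unit of stable rank.

| $\theta$ | 0.9 | 0.5 | 0.25 | 0.1 | 0 |
|---|---|---|---|---|---|
| From [5] | 0.0011 | 0.021 | 0.040 | 0.053 | 0.063 |
| From [1], $K=1$ | 0.0023 | 0.042 | 0.070 | 0.081 | 0.083 |
| **Optimal, $J(\theta)$** | **0.0027** | **0.097** | **0.310** | **0.495** | **0.693** |
| Gaussian block | 0.0027 | 0.097 | 0.318 | 0.701 | $\infty$ |

Combining (3.5) with the known upper-tail comparison [1, 8] gives a replacement for Theorem 3.1 of [21]. For $0<\epsilon<1$,
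$$\mathbb P\Big(\big|\|\tilde{\mathbf A}_0\mathbf f\|_2^2-\|\mathbf f\|_2^2\big|\ge\epsilon\|\mathbf f\|_2^2\Big)\le e^{-m\,r(\mathbf f)J(1-\epsilon)}+e^{-m\,r(\mathbf f)(\epsilon-\log(1+\epsilon))/2}.$$
The second term is the larger of the two and is not new. The applications below need only the lower tail.

**3.3. Applications to Embedding and Calibration.** We first find the number of rows needed to keep two finite classes apart.

**Corollary 3.4.** *Let $\theta,\rho\in(0,1)$, and let $\mathbf\Phi_E$ be fixed. Let $U,V\subset\mathbb R^{Kn}$ be finite sets such that every nonzero difference $\mathbf x-\mathbf x'$, with $\mathbf x\in U$ and $\mathbf x'\in V$, has stable rank at least $r$. If*
$$m\ge\frac{\log(|U||V|/\rho)}{rJ(\theta)},$$
*then with probability at least $1-\rho$ all these differences satisfy $\|\mathbf A(\mathbf x-\mathbf x')\|_2^2>\theta\|\mathbf x-\mathbf x'\|_2^2$.*

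*Conversely, fix $\eta>0$ and an integer $r=K\ge0.3/(\eta J(\theta))$, and let $\mathbf\Phi_E=\mathbf 0$. There are such sets, in dimensions $n$ depending on $m$, with $\log(|U||V|)\le(1+\eta)mrJ(\theta)$, for which the conclusion fails with probability tending to one as $m\to\infty$.*

*Proof.* The first part is a union bound in (3.5). For large $m$, Theorem 3.3 supplies a signal with $r$ equal eigenvalues that fails with probability $p\ge e^{-m(rJ(\theta)+0.2)}$. Let $V=\{\mathbf 0\}$, and let $U$ consist of $\lfloor e^{(1+\eta)mrJ(\theta)}\rfloor$ copies of this signal on disjoint sets of pixels. Their failures are independent, and $p|U|\to\infty$. ■

The next result allows the perturbation to depend on the mask. The ordinary rank now takes the place of the stable rank.

**Corollary 3.5.** *Fix signal matrices $\mathbf F,\mathbf F'$ whose difference has rank $r\ge1$, and let $0\le\theta<1$. The probability that some $\mathbf\Phi_E$ with $\|\mathbf\Phi_E\|_F^2\le\theta r$ satisfies*
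$$(\mathbf\Phi_0+\mathbf\Phi_E)\mathbf F=(\mathbf\Phi_0+\mathbf\Phi_E)\mathbf F'$$
*is at most $e^{-mrJ(\theta)}$. No constant larger than $J(\theta)$ is valid for all dimensions and signals.*

*Proof.* Let the columns of $\mathbf Q$ be an orthonormal basis for the column space of $\mathbf F-\mathbf F'$. The equation is equivalent to $\mathbf\Phi_E\mathbf Q=-\mathbf\Phi_0\mathbf Q$, whose smallest solution has norm $\|\mathbf\Phi_0\mathbf Q\|_F$. Apply Theorems 3.2 and 3.3 to the signal matrix $\mathbf Q$. ■

**3.4. Performance Bounds for the CMLE.** We make three assumptions.

A1) The set $\Gamma$ of candidate pairs $(\mathbf f,\mathbf\Phi_E)$ is finite and contains the true pair $(\mathbf f^*,\mathbf\Phi_E^*)$. Both are fixed before the mask is drawn.

A2) The penalty satisfies $\sum_\Gamma e^{-\mathrm{pen}(\mathbf f,\mathbf\Phi_E)}\le1$.

A3) The dark current is known. For every candidate and every mask, all rates in (2.1) lie in $[0,\bar\mu]$.

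The Kraft sum in A2 runs over pairs, whereas that of [21] runs over signals only. The CMLE $(\hat{\mathbf f},\hat{\mathbf\Phi}_E)$ minimizes the negative log-likelihood plus $2\,\mathrm{pen}$ over $\Gamma$. We measure its signal error by
$$d(\mathbf f,\mathbf f^*)=m\sum_{k=1}^K\kappa\Big(\frac{\lambda_k(\mathbf f-\mathbf f^*)}{4m\bar\mu}\Big).$$

**Theorem 3.6.** *Assume A1–A3, and take probabilities over the mask and the counts. A given candidate $(\mathbf f,\mathbf\Phi_E)$ has likelihood at least that of the truth with probability at most $e^{-d(\mathbf f,\mathbf f^*)}$. For $0<\rho<1$, with probability at least $1-\rho$,*
$$d(\hat{\mathbf f},\mathbf f^*)\le\mathrm{pen}(\mathbf f^*,\mathbf\Phi_E^*)+\log(1/\rho). \tag{3.7}$$

*Proof.* See Appendix D. ■

**Theorem 3.7.** *For each $\eta>0$ there is $c_\eta>0$ with the following property. Given $m$ and $t_1\ge\dots\ge t_K\ge0$ with $t_1>0$, there is an instance of A1–A3 with two admissible candidates $\mathbf f,\mathbf f'$ of equal intensity, no perturbation, and $\lambda_k(\mathbf f-\mathbf f')=4m\bar\mu t_k$. In this instance every decision rule based on the mask and the counts has average error probability at least*
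$$c_\eta\,e^{-(1+\eta)d(\mathbf f,\mathbf f')}.$$

*Proof.* See Appendix D. The instance has a large dark current. ■

Each singular direction of the error therefore contributes $\kappa(t)$ per row to the worst-case exponent, where $t$ is its signal-to-noise ratio. The contribution follows the Gaussian formula up to $t_*$ and then saturates at $\log2$. The size of the perturbation enters (3.7) only through $\bar\mu$ and the penalty. We make no claim about the error in $\hat{\mathbf\Phi}_E$.

## 4. Entropy and Distance on the Discrete Cube.

Theorem 3.1 has a dual form, which bounds entropy by covariance.

**Corollary 4.1.** *If $\mathbf X\in\{-1,1\}^n$ is a random vector whose covariance has eigenvalues $\sigma_1,\dots,\sigma_n$, then*
$$H(\mathbf X)\le n\log2-\sum_iJ(\sigma_i).$$

*Proof.* The Gibbs variational principle states that, for every function $\varphi$ on the cube,
$$n\log2-H(\mathbf X)+\mathbb E\,\varphi(\mathbf X)\ge-\log\mathbb E\,e^{-\varphi(\mathbf z)}, \tag{4.1}$$
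with equality when the law of $\mathbf X$ is proportional to $e^{-\varphi}$. Take $\varphi(\mathbf x)=\frac12(\mathbf x-\mathbb E\mathbf X)^\top\mathbf L(\mathbf x-\mathbb E\mathbf X)$, where $\mathbf L$ shares an eigenbasis with the covariance. Apply (3.3) and optimize each eigenvalue of $\mathbf L$. ■

**Corollary 4.2.** *For an affine subspace $\mathcal H\subset\mathbb R^n$ of codimension $r\ge1$, and for $0\le\theta<1$,*
$$\mathbb P\big(\operatorname{dist}(\mathbf z,\mathcal H)^2\le\theta r\big)\le e^{-rJ(\theta)}.$$
*No constant larger than $J(\theta)$ is valid for all $n$ and $\mathcal H$.*

*Proof.* Use (3.5) with $m=1$ and a signal matrix whose columns form an orthonormal basis of the normal space. Conversely, if $\mathbf F$ has $K$ orthonormal columns, then $\|\mathbf Z\mathbf F\|_F$ is the distance from $\mathbf Z$ to a subspace of codimension $mK$. Optimality thus follows from the examples in Theorem 3.3. ■

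**4.1. Connections to Other Results.** At $\theta=0$, Corollary 4.2 is Odlyzko's bound $2^{-r}$ [12]. For positive $\theta$, it gives the optimal lower-tail constant in distance estimates of the kind used by Tao and Vu [18]. Corollary 4.1 is a relative of the log-determinant entropy bound of Wainwright and Jordan [20]. The quantity $d$ is an analogue, for random signs, of the determinant criterion for Gaussian fading channels [19].

The competition between two signs and a Gaussian is familiar from Haagerup's solution of the Khintchine problem [7]. We borrow his Fourier reduction to powers of the cosine. From Ball [2] we take the use of the Brascamp–Lieb inequality in higher rank, and the division into cases according to whether a projection has a diagonal entry above $1/2$. Our treatment of unequal eigenvalues is a heat-flow argument in the spirit of [4].

The main new step handles a large diagonal entry. We pass to entropy and take the projection from the *covariance of the tilted measure*. Because this projection commutes with the covariance, a large diagonal entry makes one coordinate predictable from the others. That coordinate can then be removed with no loss in the constant.

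## 5. Conclusion.

We have found the optimal lower-tail inequality for a repeated Rademacher block in terms of stable rank, and the optimal Laplace transform bound for every spectrum. Repeating a mask $K$ times improves the worst-case exponent through the stable rank, which is at most $\min(K,n)$. The optimality statements allow $n$ to grow, so better bounds may hold in a fixed dimension. For a fixed spectrum whose optimizer in (3.2) falls at the transition, we determine the tail exponent per row only to within the additive constant $\gamma<0.15$.

## Appendix A. Proof of Theorem 3.1.

We need three lemmas. The first is a one-dimensional estimate at the transition.

**Lemma A.1.** *For $p\ge2$ and $x\in\mathbb R$,*
$$\mathbb E\big|\cos\big(x+\sqrt{t_*/p}\;g\big)\big|^p\le e^{-\kappa(t_*)}(1-\theta_B\sin^2x)^{p/2}. \tag{A.1}$$

*Proof.* Write $t=t_*$, $S=\sin^2x$ and $M=e^{-\kappa(t)}=(1+e^{-t})/2=(1+t)^{-1/2}$. Let $T$ be the left side of (A.1). From $2.31<t<2.32$ we have $0.30<\theta_G<0.31$ and $\theta_B<0.181$.

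*Case $2\le p\le4$.* Convexity in the exponent gives
$$|\cos y|^p\le\frac{4-p}2\cos^2y+\frac{p-2}2\cos^4y=\frac{1+\cos2y}2-\frac{p-2}{16}(1-\cos4y).$$
Take expectations and use $e^{-8t/p}\le e^{-2t}<0.01$. This yields
$$T\le\Big[\frac{1+e^{-2t/p}}2-\frac{0.99(p-2)}{16}\Big]-e^{-2t/p}S.$$
The bracket equals $M$ at $p=2$. It decreases in $p$, because
$$\frac t{p^2}e^{-2t/p}\le\frac{e^{-2}}t<0.059<\frac{0.99}{16}.$$
Since $t/p\ge1/2$, we also have
$$e^{-2t/p}\ge e^{-t}\Big(1+\frac{t(p-2)}p\Big)\ge\frac p2e^{-t}=\frac p2M\theta_B.$$
Hence $T\le M(1-\frac p2\theta_BS)\le M(1-\theta_BS)^{p/2}$, by Bernoulli's inequality.

*Case $p\ge4$.* By symmetry and periodicity, assume $0\le x\le\pi/2$. We have $\cos y\le e^{-y^2/2-y^4/12}$ for $|y|\le\pi/2$, and therefore
$$|\cos y|^p\le e^{-py^2/2-py^4/12}+\sum_{k\ne0}e^{-p(y-k\pi)^2/2}\qquad(y\in\mathbb R).$$
If $Y\sim\mathcal N(a,t/p)$, then $\mathbb E\,e^{-pY^2/2}=Me^{-p\theta_Ga^2/2}$. Tilting by $e^{-pY^2/2}$ gives a Gaussian law of variance $s/p$, where $s=1-\theta_G\in(0.69,0.70)$. The function $e^{-py^4/12}$ is even and decreases in $|y|$, so its mean under such a law is largest when the law is centered. That mean is at most
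$$\mathbb E\,e^{-s^2g^4/(12p)}\le1-\frac{s^2}{4p}+\frac{105s^4}{288p^2}\le1-\frac{0.09}p.$$
It follows that
$$\frac TM\le e^{-p\theta_Gx^2/2}\Big(1-\frac{0.09}p+R(x)\Big),\qquad R(x)=2\sum_{k\ge1}e^{-p\theta_G\pi^2k^2/2}\cosh(p\theta_G\pi kx). \tag{A.2}$$
Since $p\ge4$ and $\theta_G>0.3$,
$$R(0)\le3e^{-1.48p}\le\frac{0.09}p,\qquad R(1)\le\sum_{k\ne0}e^{-0.6\pi k(\pi k-2)}<0.12<0.05p.$$
The function $R$ is a power series in $x^2$ with nonnegative coefficients. For $x\le1$ we thus have $R(x)\le R(0)+R(1)x^2$, and
$$T/M\le e^{-0.15px^2}(1+0.05px^2)\le e^{-0.1px^2}.$$

For $1\le x\le\pi/2$, (A.2) gives $T/M\le\Theta(x):=\sum_{k\in\mathbb Z}e^{-p\theta_G(x-k\pi)^2/2}$. By Poisson summation and Jacobi's triple product, $\Theta(x)$ is a positive multiple of $\prod_{l\ge1}(1+2\omega^{2l-1}\cos2x+\omega^{4l-2})$ for some $\omega\in(0,1)$. It therefore decreases on $[0,\pi/2]$, and
$$T/M\le\Theta(1)\le e^{-0.15p}(1+0.05p)\le e^{-0.1p}.$$

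In both ranges $T/M\le(e^{-0.2S})^{p/2}$. Finally, convexity and $1-e^{-0.2}>0.181$ give $e^{-0.2S}\le1-\theta_BS$ for $S\in[0,1]$. ■

**Lemma A.2.** *Inequality (3.3) holds if all nonzero eigenvalues of $\mathbf L$ are at least $t_*$ and the projection $\mathbf P$ onto its range has all diagonal entries at most $1/2$.*

*Proof.* Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf L)$. The left side of (3.3) equals $\mathbb E\,e^{\mathrm i\boldsymbol\xi^\top(\mathbf z-\mathbf b)}$. Averaging over $\mathbf z$ first bounds it by $\mathbb E\prod_j|\cos\xi_j|$. For $\tau\ge t_*$, define
$$q(\tau)=2\kappa_B'(\tau)=\frac2{1+e^\tau},\qquad G_\tau(\mathbf x)=\prod_{j=1}^n\big(1-q(\tau)\sin^2x_j\big)^{1/2}.$$

*Step 1.* We use the Gaussian form of the geometric Brascamp–Lieb inequality [2]. It states that if unit vectors $\mathbf a_j$ and weights $c_j>0$ satisfy $\sum_jc_j\mathbf a_j\mathbf a_j^\top=\mathbf P$, then
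$$\mathbb E\prod_j\varphi_j(\mathbf a_j^\top\mathbf g)^{c_j}\le\prod_j\big(\mathbb E\,\varphi_j(g)\big)^{c_j}$$
for all nonnegative measurable $\varphi_j$. Choose $c_j=P_{jj}$, $\mathbf a_j=\mathbf P\mathbf e_j/\sqrt{c_j}$ and $\varphi_j(y)=|\cos(x_j+\sqrt{t_*c_j}\,y)|^{1/c_j}$. Lemma A.1 with $p=1/c_j$ gives
$$\mathbb E\prod_j\big|\cos\big(x_j+\sqrt{t_*}(\mathbf P\mathbf g)_j\big)\big|\le e^{-\kappa(t_*)\operatorname{tr}\mathbf P}\,G_{t_*}(\mathbf x). \tag{A.3}$$
Indices with $c_j=0$ are covered by $|\cos x_j|\le(1-\theta_B\sin^2x_j)^{1/2}$.

*Step 2.* Let $\mathbf Q$ be any projection with diagonal entries at most $1/2$. We claim that, for $t_*\le a\le b$,
$$\mathbb E\,G_a\big(\mathbf x+\sqrt{b-a}\,\mathbf Q\mathbf g\big)\le e^{-(\kappa(b)-\kappa(a))\operatorname{tr}\mathbf Q}\,G_b(\mathbf x). \tag{A.4}$$
Put $\phi=\frac12\log(1-q\sin^2x)$ and $y=q\sin^2x/(1-q\sin^2x)$. With primes denoting derivatives in $x$,
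$$\phi'^2\le qy,\qquad \phi''+2\phi'^2=-q+(2-q)y,\qquad 2\partial_\tau\phi=(1-q/2)y.$$
Since $q\le2/3$, for $0\le c\le1/2$ we obtain
$$c\phi''+\phi'^2\le-cq+c(2-q)y+(1-2c)qy\le-cq+2\partial_\tau\phi.$$
Sum this over the coordinates with $c=Q_{jj}$, and use $\|\mathbf Q\nabla\log G_\tau\|_2\le\|\nabla\log G_\tau\|_2$. The result is
$$\tfrac12\operatorname{tr}(\mathbf Q\nabla^2G_\tau)\le\partial_\tau G_\tau-\kappa_B'(\tau)(\operatorname{tr}\mathbf Q)\,G_\tau.$$
The function $G_\tau$ is smooth and periodic in $\mathbf x$. By the heat equation, the last inequality shows that
$$\tau\mapsto e^{-\kappa(\tau)\operatorname{tr}\mathbf Q}\;\mathbb E\,G_\tau\big(\mathbf x+\sqrt{b-\tau}\,\mathbf Q\mathbf g\big)$$
is nondecreasing on $[a,b]$. This proves (A.4).

*Step 3.* Let $\tau_1<\dots<\tau_N$ be the distinct eigenvalues of $\mathbf L$ above $\tau_0=t_*$. Let $\mathbf Q_l$ be the spectral projection for $[\tau_l,\infty)$, so that $\mathbf P-\mathbf Q_l$ is positive semidefinite. With independent standard Gaussian vectors, we may write
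$$\boldsymbol\xi=\sqrt{t_*}\,\mathbf P\mathbf g_0+\sum_{l=1}^N\sqrt{\tau_l-\tau_{l-1}}\;\mathbf Q_l\mathbf g_l.$$
Integrate $\mathbf g_0$ by (A.3), and then $\mathbf g_1,\dots,\mathbf g_N$ by (A.4). The remaining factor is $G_{\tau_N}(\mathbf 0)=1$. The accumulated exponent is
$$\kappa(t_*)\operatorname{tr}\mathbf P+\sum_l\big(\kappa(\tau_l)-\kappa(\tau_{l-1})\big)\operatorname{tr}\mathbf Q_l=\operatorname{tr}\kappa(\mathbf L).\qquad■$$

The next lemma removes the condition on the diagonal. For $\sigma>0$, define
$$J_*(\sigma)=\max_{t\ge t_*}\{\kappa(t)-t\sigma/2\}.$$
The maximizer is $t(\sigma)=\log((2-\sigma)/\sigma)$ for $\sigma\le\theta_B$, and $t(\sigma)=t_*$ otherwise. The function $J_*$ is decreasing and $J_*(1)<0$. Since $\kappa\le\kappa_B$, we have $J_*(\sigma)\le\log2-h(\sigma/2)$ for $\sigma\le1$.

We also need the concavity of $x\mapsto J_*(e^x)$. Its derivative is $-\sigma t(\sigma)/2$ at $\sigma=e^x$. The continuous function $\sigma t(\sigma)$ is increasing, because its derivative is $t(\sigma)-2/(2-\sigma)>0$ below $\theta_B$ and $t_*$ above it.

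**Lemma A.3.** *Let $\mathbf X\in\{-1,1\}^n$ have a positive definite covariance $\mathbf\Sigma$ with eigenvalues $\sigma_1\le\dots\le\sigma_n$. Put $D(\mathbf X)=n\log2-H(\mathbf X)$. Then, for $0\le r\le n$,*
$$D(\mathbf X)\ge\sum_{i=1}^rJ_*(\sigma_i).$$

*Proof.* We use induction on $n$. The claim is trivial when $r=0$, which includes $n=0$. After discarding negative terms, we may assume $r\ge1$ and $\sigma_r<1$. Let $\mathbf v_1,\dots,\mathbf v_r$ be corresponding orthonormal eigenvectors, let $\mathcal E$ be their span, and let $\mathbf P$ project onto $\mathcal E$.

*Case 1: every $P_{jj}\le1/2$.* Take $\mathbf L=\sum_{i\le r}t(\sigma_i)\mathbf v_i\mathbf v_i^\top$ and $\mathbf b=\mathbb E\mathbf X$. By (4.1) and Lemma A.2,
$$D(\mathbf X)\ge\operatorname{tr}\kappa(\mathbf L)-\tfrac12\operatorname{tr}(\mathbf L\mathbf\Sigma)=\sum_{i\le r}J_*(\sigma_i).$$

*Case 2: some diagonal entry exceeds $1/2$.* Relabel the coordinates so that $c=P_{nn}>1/2$. Write $\mathbf e_n=\sqrt c\,\mathbf a+\mathbf w$, where $\mathbf a\in\mathcal E$ is a unit vector and $\mathbf w\perp\mathcal E$. Set
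$$\nu=\big(\mathbf a^\top\mathbf\Sigma^{-1}\mathbf a\big)^{-1}\in(0,1),\qquad \mathbf X'=(X_1,\dots,X_{n-1}).$$
We bound the two terms in
$$D(\mathbf X)=D(\mathbf X')+\big[\log2-H(X_n\mid\mathbf X')\big].$$

Let $s_1\le\dots\le s_{r-1}$ be the eigenvalues of the compression of $\mathbf\Sigma$ to $\mathcal E\cap\mathbf a^\perp=\mathcal E\cap\mathbf e_n^\perp$. This subspace lies in the first $n-1$ coordinates. By the min–max principle, the $i$-th smallest eigenvalue of the covariance of $\mathbf X'$ is at most $s_i$. The induction hypothesis therefore gives $D(\mathbf X')\ge\sum_{i<r}J_*(s_i)$.

Apply Cauchy interlacing and Cramer's rule on the invariant subspace $\mathcal E$. They give
$$\sigma_1\le s_1\le\sigma_2\le\dots\le s_{r-1}\le\sigma_r,\qquad \nu=\frac{\sigma_1\cdots\sigma_r}{s_1\cdots s_{r-1}}.$$
For a concave function $\Lambda$ and $x_1\le x_2\le x_3$, one has
$$\Lambda(x_1)-\Lambda(x_2)+\Lambda(x_3)\le\Lambda(x_1-x_2+x_3).$$
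Since $x_1-x_2+x_3\le x_3$, this can be iterated along an increasing sequence of odd length, which is Szegő's inequality [17]. Use it with $\Lambda(x)=J_*(e^x)$ and the logarithms of the interlacing sequence. We obtain $\sum_{i\le r}J_*(\sigma_i)-\sum_{i<r}J_*(s_i)\le J_*(\nu)$, and hence
$$D(\mathbf X')\ge\sum_{i\le r}J_*(\sigma_i)-J_*(\nu). \tag{A.5}$$

It remains to show that $X_n$ supplies the missing $J_*(\nu)$. Since $\mathcal E$ is invariant and $\mathbf a^\top\mathbf\Sigma\mathbf a\ge\nu$,
$$1\ge\Sigma_{nn}\ge c\nu+\mathbf w^\top\mathbf\Sigma\mathbf w.$$
Put $\beta=2-\nu$. The tangent bound $1/\sigma\ge2/\beta-\sigma/\beta^2$ and the identity $\|\mathbf w\|_2^2=1-c$ yield
$$(\mathbf\Sigma^{-1})_{nn}=\frac c\nu+\mathbf w^\top\mathbf\Sigma^{-1}\mathbf w\ge\frac c\nu+\frac{2(1-c)}\beta-\frac{1-c\nu}{\beta^2}.$$
The right side is affine in $c$ with slope $(\beta-\nu)^2/(\nu\beta^2)\ge0$. At $c=1/2$ it equals $1/(\nu\beta)$.

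The best affine predictor of $X_n$ from $\mathbf X'$ has mean squared error $1/(\mathbf\Sigma^{-1})_{nn}$, which is thus at most $\nu(2-\nu)$. The predictor $Y=\mathbb E[X_n\mid\mathbf X']$ does at least as well, and its error is $1-\mathbb EY^2$. Hence $\mathbb EY^2\ge(1-\nu)^2$. The power series of binary entropy and Jensen's inequality now give
$$\log2-H(X_n\mid\mathbf X')=\sum_{l\ge1}\frac{\mathbb EY^{2l}}{2l(2l-1)}\ge\sum_{l\ge1}\frac{(1-\nu)^{2l}}{2l(2l-1)}=\log2-h(\nu/2)\ge J_*(\nu).$$
Adding this to (A.5) completes the induction. ■

*Proof of Theorem 3.1.* Denote the left side of (3.3) by $\mathcal Z(\mathbf L,\mathbf b)$.

Suppose first that $t_1\ge\dots\ge t_r\ge t_*$. Let $\mathbf X$ have law proportional to $\exp(-\frac12(\mathbf x-\mathbf b)^\top\mathbf L(\mathbf x-\mathbf b))$ on the cube. This law has full support, so its covariance $\mathbf\Sigma$ is positive definite. Equality in (4.1), Lemma A.3 and the trace rearrangement inequality give
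$$-\log\mathcal Z(\mathbf L,\mathbf b)\ge D(\mathbf X)+\tfrac12\operatorname{tr}(\mathbf L\mathbf\Sigma)\ge\sum_{i\le r}\Big(J_*(\sigma_i)+\frac{t_i\sigma_i}2\Big)\ge\sum_{i\le r}\kappa(t_i).$$

For a general $\mathbf L=\sum_it_i\mathbf v_i\mathbf v_i^\top$, we raise the small eigenvalues to $t_*$. For each $i$ with $t_i<t_*$, add $\ell$ new coordinates and a balanced vector $\mathbf v_i'$ of width $\ell$ on them. Replace the pair $(t_i,\mathbf v_i)$ by
$$\big(t_*,\ \sqrt{a_i}\,\mathbf v_i+\sqrt{1-a_i}\,\mathbf v_i'\big),\qquad a_i=\frac{t_i(1+t_*)}{t_*(1+t_i)}\in(0,1).$$
The eigenvectors remain orthonormal. Call the new matrix $\mathbf L_\ell$, and extend $\mathbf b$ by zeros. Since $1+t_*(1-a_i)=(1+t_*)/(1+t_i)$,
$$\mathbb E\exp\Big(-\frac{t_*}2\big(\sqrt{a_i}\,y+\sqrt{1-a_i}\,g\big)^2\Big)=e^{\kappa(t_i)-\kappa(t_*)}e^{-t_iy^2/2}.$$
The central limit theorem therefore gives
$$\lim_{\ell\to\infty}\mathcal Z(\mathbf L_\ell,\mathbf b)=\mathcal Z(\mathbf L,\mathbf b)\prod_{t_i<t_*}e^{\kappa(t_i)-\kappa(t_*)}.$$
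The case already proved bounds the left side by $\prod_ie^{-\kappa(\max(t_i,t_*))}$, and (3.3) follows.

For optimality, take $\mathbf b=\mathbf 0$ and balanced eigenvectors with disjoint supports. Use width $2$ when $t_i\ge t_*$, and let the width tend to infinity otherwise. The expectation factors over $i$, and its $i$-th factor tends to $e^{-\kappa(t_i)}$. ■

## Appendix B. Proof of Theorem 3.2.

Let $\mathbf z_i^\top$ be the rows of $\mathbf Z$. For suitable fixed vectors $\mathbf w_i\in\mathbb R^K$,
$$m\|\tilde{\mathbf A}_0\mathbf f-\mathbf w\|_2^2=\sum_{i=1}^m\|\mathbf F^\top\mathbf z_i-\mathbf w_i\|_2^2\ge\sum_{i=1}^m(\mathbf z_i-\mathbf b_i)^\top\mathbf F\mathbf F^\top(\mathbf z_i-\mathbf b_i),$$
where $\mathbf F^\top\mathbf b_i$ is the projection of $\mathbf w_i$ onto the range of $\mathbf F^\top$. The rows are independent, so Theorem 3.1 with $\mathbf L=t\mathbf F\mathbf F^\top$ gives (3.4).

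Markov's inequality and optimization over $t$ give the first bound in (3.5). By concavity, $\kappa(t\lambda_k/\lambda_1)\ge(\lambda_k/\lambda_1)\kappa(t)$. Hence $J_{\boldsymbol\lambda}(\theta)\ge r(\mathbf f)J(\theta)$, which is the second bound. ■

## Appendix C. Proof of Theorem 3.3.

Put $\Lambda=\sum_k\lambda_k$. The objective in (3.2) is strictly concave, has positive slope at zero, and tends to $-\infty$. It therefore has a unique maximizer $t>0$.

Give index $k$ the type $G$ if $t\lambda_k<t_*$, and the type $B$ if $t\lambda_k>t_*$. Ties will be assigned below. Writing $\kappa_k$ for $\kappa_G$ or $\kappa_B$ according to the type, set
$$\mu=2\sum_k\lambda_k\kappa_k'(t\lambda_k).$$
If there are no ties, optimality of $t$ gives $\mu=\theta\Lambda$. Otherwise, the one-sided optimality conditions give $\mu\ge\theta\Lambda$ when all ties have type $G$, and $\mu\le\theta\Lambda$ when all have type $B$. Changing one tie from $G$ to $B$ lowers $\mu$ by $2\gamma/t$. Some assignment therefore satisfies
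$$\theta\Lambda-2\gamma/t\le\mu\le\theta\Lambda. \tag{C.1}$$

Take the signal of Section 3.1 with width $2$ for type $B$ and width $\ell$ for type $G$. As $\ell\to\infty$, $\|\mathbf F^\top\mathbf z\|_2^2$ converges in law to a variable $W$ with
$$\mathbb E\,e^{-sW/2}=\exp\Big(-\sum_k\kappa_k(s\lambda_k)\Big),\qquad s\ge0.$$
Let $S_m$ be a sum of $m$ independent copies of $W$. The portmanteau theorem gives $p_m(\boldsymbol\lambda,\theta)\ge\mathbb P(S_m<m\mu)$.

Under the law tilted by $e^{-tW/2}$, the variable $W$ has mean $\mu$ and finite positive variance. By the central limit theorem, the event $m\mu-\sqrt m<S_m<m\mu$ has tilted probability at least some $c>0$ for large $m$. Undoing the tilt, and using $\kappa_k(t\lambda_k)=\kappa(t\lambda_k)$, we obtain
$$p_m(\boldsymbol\lambda,\theta)\ge c\exp\Big(-m\Big[\sum_k\kappa(t\lambda_k)-\frac{t\mu}2\Big]-\frac{t\sqrt m}2\Big).$$
By (C.1), the bracket is at most $J_{\boldsymbol\lambda}(\theta)+\gamma$. It equals $J_{\boldsymbol\lambda}(\theta)$ when there are no ties. This proves the first two assertions.

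For $r$ equal nonzero eigenvalues, $J_{\boldsymbol\lambda}=rJ$. A replacement for $J(\theta)$ in (3.5) is therefore at most $J(\theta)+\gamma/r$ for every $r$, and hence at most $J(\theta)$. At $\theta=0$, take $r$ disjoint vectors of width $2$. They are all annihilated with probability exactly $2^{-mr}=e^{-mrJ(0)}$. ■

## Appendix D. Proofs of Theorems 3.6 and 3.7.

*Proof of Theorem 3.6.* We combine (3.4) with the affinity argument of Barron and Cover [3]. Let $\boldsymbol\mu,\boldsymbol\mu^*$ be the rate vectors of a candidate and of the truth, and let $\mathcal R$ be their likelihood ratio. Conditionally on the mask,
$$\mathbb E\big[\sqrt{\mathcal R}\mid\mathbf Z\big]=\exp\Big(-\frac12\sum_i\big(\sqrt{\mu_i}-\sqrt{\mu_i^*}\big)^2\Big)\le\exp\Big(-\frac{\|\boldsymbol\mu-\boldsymbol\mu^*\|_2^2}{8\bar\mu}\Big),$$
by A3. By A1, $\boldsymbol\mu-\boldsymbol\mu^*=\tilde{\mathbf A}_0(\mathbf f-\mathbf f^*)-\mathbf w$ for a fixed vector $\mathbf w$. Inequality (3.4) with $t=1/(4m\bar\mu)$ gives
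$$\mathbb E\sqrt{\mathcal R}\le e^{-d(\mathbf f,\mathbf f^*)}.$$
The first assertion follows from Markov's inequality.

Write $\mathrm{pen}$ and $\mathrm{pen}^*$ for the penalties of the candidate and the truth. The CMLE can select the candidate only if $\sqrt{\mathcal R}\ge e^{\mathrm{pen}-\mathrm{pen}^*}$. If the candidate violates (3.7), this event has probability at most $\rho e^{-\mathrm{pen}}$. Summing over candidates and using A2 finishes the proof. ■

*Proof of Theorem 3.7.* Choose $c_\eta>0$ such that $\mathbb P(g>x)\ge4c_\eta e^{-(1+\eta)x^2/2}$ for all $x\ge0$. Put $d=m\sum_k\kappa(t_k)$. For disjoint balanced vectors $\mathbf v_k$, define
$$T=\sum_{i=1}^m\sum_{k=1}^Kt_k(\mathbf v_k^\top\mathbf z_i)^2.$$
By the examples in Theorem 3.1 and the concavity of $\kappa$, the vectors can be chosen so that
$$\mathbb E\,e^{-(1+\eta)T/2}\ge\tfrac12\exp\Big(-m\sum_k\kappa\big((1+\eta)t_k\big)\Big)\ge\tfrac12e^{-(1+\eta)d}.$$

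As in Section 3.1, write $2\sqrt{mt_k}\,\mathbf v_k=\mathbf h_k-\mathbf h_k'$, where both sequences are admissible with intensity $I_0$. For large $a$, set
$$\mathbf f_k=a\mathbf h_k,\qquad\mathbf f_k'=a\mathbf h_k',\qquad\bar\mu=a^2,\qquad\mathbf u=\big(a^2-2aI_0/\sqrt m\big)\mathbf 1_m.$$
With both penalties equal to $\log2$, assumptions A1–A3 hold, and $\lambda_k(\mathbf f-\mathbf f')=4m\bar\mu t_k$.

Fix the mask. The two rate vectors are $a^2\mathbf 1+a\mathbf x$ and $a^2\mathbf 1+a\mathbf x'$, where $\mathbf x,\mathbf x'$ do not depend on $a$ and $\|\mathbf x-\mathbf x'\|_2^2=4T$. As $a\to\infty$, the vector $\tilde{\mathbf y}=(\mathbf y-a^2\mathbf 1)/a$ converges in law to $\mathcal N(\mathbf x,\mathbf I)$ or $\mathcal N(\mathbf x',\mathbf I)$, according to the hypothesis. A Taylor expansion shows that the log-likelihood ratio is
$$\big\langle\tilde{\mathbf y}-(\mathbf x+\mathbf x')/2,\ \mathbf x-\mathbf x'\big\rangle+o_{\mathbb P}(1).$$
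The least average error for this mask therefore tends to $\mathbb P(g>\sqrt T)$. This also holds for $T=0$, when the two laws coincide.

There are finitely many masks. Averaging over them, the least average error has a limit of at least $2c_\eta e^{-(1+\eta)d}$. It exceeds $c_\eta e^{-(1+\eta)d}$ once $a$ is large. ■
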